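# Wilks' Phenomenon for Every Convex Loss: Quantile Regression from the Null Model to Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the minimized loss falls as irrelevant Gaussian covariates are added one at a time, up to interpolation. The loss may be any convex function of the fitted vector. It need not be smooth or additive, and no model is assumed for the response. We give a necessary and sufficient condition for the profile loss to have a quadratic expansion with an explicit scale. Under this expansion, successive drops are asymptotically independent chi-square variables times that scale. We then show that the condition is almost automatic: if the norms of the fitted vector and the score vector stay in a polynomial range, it holds at all but $(\log n)^{2+o(1)}$ of the $n$ steps. For quantile regression with regular, finite-variance errors, we determine the whole path. The chi-square law holds at step $k$ if and only if $n-k\to\infty$, and we compute its scale in every regime. The last steps obey a different law, which is the same for all error vectors. These results give a test for quantile regression that needs no density estimate.

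**Keywords:** convex loss, high-dimensional quantile regression, interpolation, variable screening, Wilks' phenomenon.

## 1 Introduction

When covariates enter a regression one at a time, the fall in the minimized loss is the most direct evidence of their importance. For least squares with normal errors, the drops caused by irrelevant covariates are independent multiples of a $\chi^2_1$ variable at every step. This is why the analysis of variance needs neither a tuning parameter nor a small model. Quantile regression is preferred when errors are heavy-tailed or skewed, but its loss is piecewise linear, and no comparable theory has been available.

In fixed dimension, Koenker and Bassett (1982) [11] and Koenker and Machado (1999) [12] obtained a chi-square limit whose scale involves the error density. Extensions based on linearization, from He and Shao (2000) [9] to Jacobson et al. (2026) [10], require the number of fitted coefficients to grow more slowly than $n^{1/3}$.

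When the dimension is proportional to $n$, the size of the estimation error is known from El Karoui et al. (2013) [6], Donoho and Montanari (2016) [5], Thrampoulidis et al. (2018) [20] and Han and Shen (2023) [8]. A single drop is a much finer quantity, being of order one in a loss of order $n$. Sur et al. (2019) [19] and Sur and Candès (2019) [18] proved that it is a rescaled chi-square in logistic regression with Gaussian covariates. Their analysis uses three derivatives of the loss. The observable scales of Bellec et al. (2022) [2] and Bellec (2022) [1] also require a differentiable loss. Davies and Dümbgen (2022) [4] allow an arbitrary response vector, but their exact results concern least squares.

Our starting point is the distributed screening method of Zhang et al. (2023) [22]. Each machine inspects the drops of the quantile loss over about $n/\log n$ nested models, and compares them with a control limit computed from the last thirty drops before interpolation. As in the slope heuristics [3], overfitted models serve to measure the noise. However, the chi-square approximation in [22, Theorem 3] requires models of size $o(n^{1/5})$, so most of the path used by the method lies outside the theory.

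This raises three questions. How far along the path does the chi-square law persist? Which property of the loss produces it? What replaces it near interpolation? Our contributions are as follows.

(1) For an arbitrary convex loss, the profile loss has a quadratic expansion exactly when adding a covariate barely changes the norms of the fitted vector $v_k$ and the score vector $u_k$ (Theorem 1). The scale of the chi-square law is then
$$\kappa_k=\frac{\|v_k\|\,\|u_k\|}{\sqrt{k(n-k)}}.$$

(2) Convexity forces this condition at nearly every step (Theorem 2). For quantile regression, only $(\log n)^{2+o(1)}$ steps can be exceptional, even with dependent, discrete or Cauchy errors.

(3) For quantile regression with regular errors, we obtain the chi-square law and its explicit scale whenever $n-k\to\infty$ (Theorem 3). We also find the limit law when $n-k$ is bounded (Theorem 4), which shows that this condition is sharp.

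The main tool is Gordon's comparison inequality [7]. It is normally used to locate a minimizer or to prove its stability [14, 20, 21], and its error is much larger than one drop. We apply it conditionally, to compare two steps within a short stretch of the path. We also borrow the rotation argument of [6] and the concentration idea behind Milman's proof of Dvoretzky's theorem [13].

Section 2 describes the loss path and the resulting test. Section 3 states the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The loss path of a convex criterion

Let $\Phi:\mathbb R^n\to\mathbb R$ be convex. It may depend on $n$ and may be random. Let $z_1,\dots,z_n$ be independent $N(0,I_n)$ vectors, independent of $\Phi$. Write $Z_k=(z_1,\dots,z_k)$ and let $E_k$ be its column space. The loss path and its drops are
$$Q_k=\inf_{v\in E_k}\Phi(v),\qquad D_k=Q_{k-1}-Q_k .$$

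We say that the fit exists at step $k$ if the infimum is attained. There is then a *fitted vector* $v_k=Z_k\hat\gamma_k$ and a *score vector* $u_k$ such that
$$\Phi(v_k)=Q_k,\qquad -u_k\in\partial\Phi(v_k),\qquad u_k\perp E_k .$$
If these are not unique, we choose them by any measurable rule depending only on $\Phi$ and $E_k$. With $\|\cdot\|$ the Euclidean norm, set
$$\nu_k=\|u_k\|,\qquad \sigma_k=\frac{\|v_k\|}{\sqrt{k(n-k)}},\qquad \kappa_k=\sigma_k\nu_k .$$

### 2.2 Regression problems of this form

Throughout, the order of the covariates is independent of the sample. In a distributed setting it may be computed on another machine.

*Quantile regression.* Let $Y=\mathbb X\beta^*+\varepsilon$, where $\mathbb X$ has independent $N(0,\Sigma)$ rows, $\Sigma$ is nonsingular, and $\varepsilon$ is independent of $\mathbb X$. By the Cholesky decomposition, the first $k$ columns of $\mathbb X$ span $E_k$. Suppose the active covariates are among the first $s$. For $k\ge s$, the minimized quantile loss is then $Q_k$, with
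$$\Phi(v)=\sum_{i=1}^n\rho_\tau(\varepsilon_i-v_i),\qquad \rho_\tau(t)=t\psi_\tau(t),\qquad \psi_\tau(t)=\tau-1\{t<0\}. \tag{1}$$
Here $\tau\in(0,1)$ is fixed, and we write $\tau_*=\min(\tau,1-\tau)$. We take $v_k$ to be a basic solution, so that at least $k$ residuals vanish.

*General responses and losses.* Let a block $X$ of rank $s$ be kept in every model. Suppose the other columns are $XA+ZT$, where $T$ is invertible and upper triangular and $Z$ is independent of $(X,Y)$. The dependence of $Y$ on $X$ is unrestricted. For a nonnegative convex loss $\mathcal L$ of the linear predictor, take
$$\Phi(v)=\inf_\beta\mathcal L(X\beta+v)$$
on the orthogonal complement of $X$, and replace $n$ by $n-s$. Then $v_k$ is the fitted linear predictor projected off $X$, so $\kappa_k$ can be computed without knowing $A$ or $T$. Examples include the check, hinge, logistic, rank and Cox losses.

If $A=0$, one may instead add a convex penalty on $\beta$ and work in $\mathbb R^n$. The block $X$ may then have more than $n$ columns. Row scales, as in a multivariate $t$ design, can also be absorbed into $\Phi$.

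### 2.3 A self-calibrated test

Table 1 uses neighboring drops to estimate the scale. Its validity follows from (4) below.

**Table 1: Testing the $m$ covariates that follow step $k$**

| Step | Operation |
|---|---|
| 1 | Fit the models with $k$ and $k+m$ covariates, obtaining $Q_k$ and $Q_{k+m}$. |
| 2 | Append $m'$ columns of simulated Gaussian noise and refit, obtaining $Q_{k+m+m'}$. |
| 3 | Compute $F=\dfrac{(Q_k-Q_{k+m})/m}{(Q_{k+m}-Q_{k+m+m'})/m'}$. |
| 4 | Reject if $F$ exceeds the chosen quantile of the $F_{m,m'}$ distribution. |

## 3 Theoretical Results

All limits are taken as $n\to\infty$, with $k=k_n$.

### 3.1 A characterization of Wilks' phenomenon

For fixed $m$, let $W=(z_{k+1},\dots,z_{k+m})$ and $\xi=W^\top u_k/\nu_k$. Given $\Phi$ and $Z_k$, the vector $\xi$ is exactly $N(0,I_m)$.

We say that the **Wilks expansion** holds at step $k$ if two requirements are met. First, with probability tending to one, the fit exists and $\kappa_k>0$. Second, for all fixed $m$ and $K$,
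$$\sup_{\|\theta\|\le K}\left|\frac{\inf_{v\in E_k}\Phi(v+\sigma_kW\theta)-Q_k}{\kappa_k}+\xi^\top\theta-\frac{\|\theta\|^2}{2}\right|\xrightarrow{p}0. \tag{2}$$
This is the analogue of the quadratic expansion of a profile likelihood [16].

The profile loss is convex in $\theta$, so (2) passes to its minimum and its minimizers. Thus, for $j\le m$,
$$\frac{2D_{k+j}}{\kappa_k}=\xi_j^2+o_p(1),\qquad \frac{(\hat\gamma_{k+m})_{k+j}}{\sigma_k}=\xi_j+o_p(1). \tag{3}$$
The likelihood ratio, Wald and score statistics therefore agree to first order, and
$$\frac{2(Q_k-Q_{k+m})}{\kappa_k}\xrightarrow{d}\chi^2_m,\qquad F\xrightarrow{d}F_{m,m'}. \tag{4}$$

**Condition 1.** For every fixed integer $j$, positive or not, the fit at step $k+j$ exists and $\kappa_{k+j}>0$ with probability tending to one. Moreover,
$$\|v_{k+j}\|/\|v_k\|\xrightarrow{p}1,\qquad \|u_{k+j}\|/\|u_k\|\xrightarrow{p}1 .$$

**Theorem 1.** *Let $\Phi$ be any convex criterion, and let $k\to\infty$ and $n-k\to\infty$. The Wilks expansion holds at step $k+j$ for every fixed integer $j$ if and only if Condition 1 holds.*

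No rate is required in Condition 1. For example, suppose that the two norms, suitably normalized, converge to positive constants whenever $k/n\to\alpha$. Then the rescaled chi-square law follows without further analysis of the loss.

### 3.2 Almost every step obeys the expansion

**Condition 2.** There are an interval $\mathcal I_n\subset\{1,\dots,n-1\}$ and a number $\Lambda_n\ge\log n$ with the following property. With probability tending to one, for all $k\in\mathcal I_n$, the fit exists and both $\|v_k\|$ and $\|u_k\|$ lie in $[e^{-\Lambda_n},e^{\Lambda_n}]$.

**Theorem 2.** *Assume Condition 2, and let $a_n\to\infty$ arbitrarily slowly. There are nonrandom sets $\mathcal B_n$ with*
$$|\mathcal B_n|\le a_n\Lambda_n\log n$$
*such that the Wilks expansion holds along every sequence $k\in\mathcal I_n\setminus\mathcal B_n$.*

The bound is optimal up to the factor $a_n\log n$. Take $\Phi(v)=\exp\{(\|y-v\|^2-n)/2\}$ with $\|y\|^2=n$. Then $v_k$ is the projection of $y$ on $E_k$, and $\nu_k=\|y-v_k\|e^{-\|v_k\|^2/2}$. For $\log n\le\Lambda_n\le n/2$, Condition 2 holds on the first $\lfloor\Lambda_n\rfloor$ steps. At each of them, $D_{k+1}/Q_k=1-e^{-\xi_1^2/2}+o_p(1)$, which contradicts (3).

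**Corollary 1.** *Fix $A>0$, and let $a_n\to\infty$.*

*(i) Let $\Phi(v)=\mathcal N(y-v)$ with $y\ne0$, where $\mathcal N$ is convex, positively homogeneous, and satisfies $n^{-A}\|e\|\le\mathcal N(e)\le n^A\|e\|$. Suppose that $Q_{k_1}\le(1-n^{-A})Q_0$ with probability tending to one. Then the Wilks expansion holds at all but $a_n\log^2n$ of the steps $k_1\le k<n$.*

*(ii) For the quantile loss (1), suppose only that $0<\max_i|\varepsilon_i|\le n^A\min_i|\varepsilon_i|$ with probability tending to one. Then the Wilks expansion holds at all but $a_n\log^2n$ of the steps $1\le k<n$.*

*Proof.* (i) Rescale so that $\|y\|=1$. For $k<n$, the residual $e=y-v_k$ is almost surely nonzero, and $u_k\in\partial\mathcal N(e)$. Hence $u_k^\top e=\mathcal N(e)$ and $n^{-A}\le\nu_k\le n^A$. Also, for $k\ge k_1$,
$$n^{-3A}\le n^{-A}(Q_0-Q_k)\le\|v_k\|\le1+n^{2A}.$$
Thus Condition 2 holds with $\Lambda_n=O(\log n)$.

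(ii) Only the lower bound on $\|v_k\|$ needs a new argument. If $\|v_k\|<\min_i|\varepsilon_i|$, then $u_k=(\psi_\tau(\varepsilon_i))_i$. This vector is nonzero and independent of $z_1$, so it is orthogonal to $E_k$ with probability zero. ∎

Part (i) includes $L^p$, Chebyshev and rank regression. It also includes quantile regression with an arbitrary block $X$, either unpenalized or with an $L_1$ penalty that is at least $n^{-A}$ times the largest column norm.

### 3.3 The whole path for quantile regression

For regular errors, every step can be described.

**Condition 3.** The errors in (1) are i.i.d. with $P(\varepsilon_1\le0)=\tau$. Their density $f$ does not depend on $n$, is bounded, and is continuous and positive at zero.

For $0<\alpha<1$, the fixed-point equations of [6] take the form
$$P(\tau-1<U_1<\tau)=\alpha,\qquad b^2EU_1^2=\alpha r^2. \tag{5}$$
Here $U_1$ is $(\varepsilon_1+rg_1)/b$ clipped to $[\tau-1,\tau]$, and $g_1$ is an independent standard normal variable. The proof below also shows that (5) has a unique positive solution $(r,b)$.

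**Theorem 3.** *Assume Condition 3. Let $d=n-k\to\infty$ and $k/n\to\alpha\in[0,1]$. If $\alpha=1$, assume also that $E\varepsilon_1^2<\infty$. Define*
$$\bar\kappa=\begin{cases}\tau(1-\tau)/f(0), & \alpha=0,\\[2pt] r^2/b, & 0<\alpha<1,\\[2pt] \tau_*\left\{\dfrac{n\,E\varepsilon_1^2}{2d\log(n/d)}\right\}^{1/2}, & \alpha=1.\end{cases}$$
*For every fixed $m$, the variables $2D_{k+1}/\bar\kappa,\dots,2D_{k+m}/\bar\kappa$ converge jointly to independent $\chi_1^2$ variables. If $k\to\infty$, the Wilks expansion holds and $\kappa_k/\bar\kappa\xrightarrow{p}1$.*

In particular, the classical constant is correct for every $k=o(n)$, without moment assumptions. This includes the model size $n/\log n$ used in [22].

**Theorem 4.** *Let $\varepsilon$ in (1) be any nonzero vector independent of the design. For fixed $d$,*
$$\frac{\sqrt{2\log n}}{\tau_*\|\varepsilon\|}\,(Q_{n-1},\dots,Q_{n-d})\xrightarrow{d}(S_1,\dots,S_d),\qquad S_j=(\zeta_1^2+\dots+\zeta_j^2)^{1/2},$$
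*where the $\zeta_j$ are independent standard normal variables.*

**Corollary 2.** *Assume Condition 3 and $E\varepsilon_1^2<\infty$, and let $k\le n-2$. Then $D_{k+1}/D_{k+2}\xrightarrow{d}F_{1,1}$ if and only if $n-k\to\infty$.*

*Proof.* Sufficiency follows from Theorem 3 along subsequences. If $n-k=d$ along a subsequence, Theorem 4 gives the limit
$$\frac{\zeta_d^2}{\zeta_{d-1}^2}\cdot\frac{S_{d-1}+S_{d-2}}{S_d+S_{d-1}},\qquad S_0=0.$$
The first factor has the $F_{1,1}$ law, and the second is almost surely less than one. ∎

These results show how a control chart for the drops should be calibrated. The last thirty drops have order $\sqrt{n/\log n}$ for finite-variance errors and $n/\sqrt{\log n}$ for Cauchy errors. Null drops at $k\le n/\log n$ have order one. For a fixed ordering, a limit taken from the end of the path therefore overstates the noise by these factors, whereas neighboring drops give the correct level.

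## 4 Conclusion

For Gaussian covariates, Wilks' phenomenon follows from convexity at nearly every step of the path, and its scale is determined by two norms. For quantile regression with regular, finite-variance errors, it persists exactly as long as the residual degrees of freedom diverge.

The results have three limitations. The irrelevant covariates are Gaussian up to the transformations in Section 2.2. Their order must be independent of the sample. The limits concern finitely many neighboring steps at a time, so simultaneous error control over the whole path would need additional tail bounds.

## A Technical Proofs

The letters $c,C$ denote positive constants. Define the concave function
$$\ell(u)=\inf_v\{\Phi(v)+u^\top v\}\le\Phi(0).$$
Then $\Phi(v)\ge\ell(u)-u^\top v$ for all $u,v$. If the fit exists at step $k$, Fenchel duality gives
$$\ell(u_k)=Q_k,\qquad \inf_{v\in E_k}\Phi(v+w)=\sup_{u\perp E_k}\{\ell(u)-u^\top w\}. \tag{6}$$

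### A.1 Lemmas and Proofs

**Lemma 1** (Gordon [7]; see also [21]). *Let $\Theta\subset\mathbb R^M$ and $\mathcal D\subset\mathbb R^n$ be nonempty and bounded, and let $a:\mathcal D\to\mathbb R$ be bounded above. Let $G\in\mathbb R^{n\times M}$, $g\in\mathbb R^n$ and $h\in\mathbb R^M$ have independent standard normal entries. Put*
$$\mathcal X=a(u)-u^\top G\theta,\qquad \mathcal X'=a(u)+\|\theta\|g^\top u-\|u\|h^\top\theta .$$
*Then, for every real $x$,*
$$P\Big(\inf_\Theta\sup_{\mathcal D}\mathcal X<x\Big)\le2P\Big(\inf_\Theta\sup_{\mathcal D}\mathcal X'\le x\Big),\qquad P\Big(\sup_{\mathcal D}\inf_\Theta\mathcal X>x\Big)\le2P\Big(\sup_{\mathcal D}\inf_\Theta\mathcal X'\ge x\Big).$$

Neither inequality needs convexity. The second is the first with the roles of the two sets exchanged and the signs reversed. The usual statement for compact sets and continuous $a$ gives this form by approximation with finite sets.

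**Lemma 2.** *Let $1\le k<n$. Given $\Phi$ and $E_k$, on the event that $v_k$ exists and is nonzero,*
$$\hat\gamma_k\overset{d}{=}\|v_k\|\,\vartheta/\chi_{n-k+1},$$
*where $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$ and independent of the denominator. Consequently:*

*(i) If $k\to\infty$ and $n-k\to\infty$, the last $m$ coordinates of $\hat\gamma_k/\sigma_k$ converge to $N(0,I_m)$ for fixed $m$.*

*(ii) For $0<\delta<1$, the last $M$ coordinates of $\hat\gamma_k$ have norm in $\sigma_k\sqrt M\,[1-\delta,1+\delta]$, except with probability $C\exp\{-c\delta^2\min(M,n-k)\}$.*

*Proof.* Choose an orthonormal basis $O$ of $E_k$ that depends only on $E_k$, and write $Z_k=OT$. Given $E_k$, the law of $T$ is invariant under left and right multiplication by orthogonal matrices. Also, $T^\top T=Z_k^\top Z_k$ is independent of $E_k$. Hence $TT^\top$ is conditionally Wishart with $n$ degrees of freedom and identity scale.

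Now $\hat\gamma_k=T^{-1}O^\top v_k$. By [15, Theorem 3.2.12], $\|v_k\|^2/\|\hat\gamma_k\|^2\sim\chi^2_{n-k+1}$. Right invariance makes the direction uniform and independent of the length. Parts (i) and (ii) follow by writing $\vartheta$ as a normalized Gaussian vector and using chi-square tail bounds. ∎

The next lemma extends weak duality to two different steps of the path.

**Lemma 3.** *Let $i,j>k_0\ge0$, and put $\omega_i=\sqrt{i-k_0}$ and $\omega_j=\sqrt{j-k_0}$. Let $I=[r_-,r_+]$ and $J=[\nu_-,\nu_+]$ be intervals of positive numbers, possibly depending on $(\Phi,Z_{k_0})$. For $t>0$, the following holds with probability at least $1-Ce^{-ct^2}$. For every $u\perp E_i$ with $\|u\|\in J$, and every $\gamma\in\mathbb R^j$ whose last $j-k_0$ coordinates have norm in $I$,*
$$\ell(u)-\Phi(Z_j\gamma)\le\max_{r\in I,\ \nu\in J}(\omega_j-\omega_i)r\nu+t\,r_+\nu_+ .$$

*Proof.* Condition on $(\Phi,Z_{k_0})$. Let $G_i=(z_{k_0+1},\dots,z_i)$ and
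$$\mathcal D=\{u\perp E_{k_0}:\ \|u\|\in J,\ \ell(u)>-\infty\}.$$
We may assume $\mathcal D$ is nonempty. For $u$ and $\gamma$ as in the statement,
$$\ell(u)\le\sup_{u'\in\mathcal D}\ \inf_{\|\theta\|\in I}\{\ell(u')-u'^\top G_i\theta\},\qquad \Phi(Z_j\gamma)\ge\inf_{\|\theta\|\in I}\ \sup_{u'\in\mathcal D}\{\ell(u')-u'^\top G_j\theta\}. \tag{7}$$
Define
$$\mathcal A(g,\omega)=\inf_{r\in I}\sup_{u\in\mathcal D}\{\ell(u)+rg^\top u-\omega r\|u\|\}.$$
In the process $\mathcal X'$ of Lemma 1, the best direction for $\theta$ is $h/\|h\|$, whatever $u$ is. Its inf–sup is therefore $\mathcal A(g,\|h\|)$, and its sup–inf is no larger.

The function $\mathcal A$ is $r_+\nu_+$-Lipschitz in each argument. Apply Lemma 1 and Gaussian concentration. Outside an event of probability $Ce^{-ct^2}$, the first right side in (7) is at most $E\mathcal A(g,\omega_i)+tr_+\nu_+/2$, and the second is at least $E\mathcal A(g,\omega_j)-tr_+\nu_+/2$. Finally,
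$$\mathcal A(g,\omega_i)-\mathcal A(g,\omega_j)\le\max_{r\in I,\ \nu\in J}(\omega_j-\omega_i)r\nu .\qquad∎$$

### A.2 Proofs of Theorems

#### Proof of Theorem 1

Assume Condition 1. Then $\sigma_{k+j}/\sigma_k\xrightarrow{p}1$ for each fixed $j$.

*Step 1: nearly optimal scores are close to one another.* Define the closed convex set
$$N(\lambda)=\{u\perp E_k:\ \ell(u)\ge Q_k-\lambda\kappa_k\}.$$
We claim that $\operatorname{diam}N(\lambda)/\nu_k\xrightarrow{p}0$ for each fixed $\lambda>0$.

Fix a rational $\delta\in(0,1/50)$ and a large integer $M$ such that $(1\pm\delta)^2M$ are integers. Put
$$k_0=k-M,\qquad k_\pm=k_0+(1\pm\delta)^2M,\qquad \sigma=\sigma_{k_0},\qquad \nu=\nu_{k_0}.$$
Then $\omega_{k_\pm}-\omega_k=\pm\delta\sqrt M$. The assertions in the rest of this step hold with probability tending to one when first $n\to\infty$ and then $M\to\infty$.

At each of the steps $k_-,k,k_+$, Condition 1 places the score norm in $J=\nu[1-\delta,1+\delta]$. Together with Lemma 2(ii), it places the norm of the coefficients after position $k_0$ in $I=\sigma\sqrt M[1-3\delta,1+3\delta]$.

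Apply Lemma 3 with $t=\delta^2\sqrt M$ and $(i,j)=(k_\pm,k)$. This gives
$$Q_{k_\pm}-Q_k\le\delta M\sigma\nu(\mp1+10\delta).$$
Apply it again with $(i,j)=(k,k_\pm)$, replacing $J$ by the single point $y_\pm\nu$, where $y_\pm=1\mp21\delta$. Every $u\perp E_k$ of norm $y_\pm\nu$ then satisfies
$$\ell(u)-Q_{k_\pm}\le\delta M\sigma\nu(\pm y_\pm+10\delta).$$
Adding the two inequalities yields $\ell(u)\le Q_k-\delta^2M\sigma\nu$.

If $\delta^2M>2\lambda$, the set $N(\lambda)$ therefore misses both spheres of radii $(1\pm21\delta)\nu$. It is convex and contains $u_k$, so it lies between them. For $u,u'\in N(\lambda)$,
$$\|u-u'\|^2=2\|u\|^2+2\|u'\|^2-4\|(u+u')/2\|^2\le336\,\delta\nu^2 .$$
Since $\delta$ is arbitrary, the claim follows.

*Step 2: the remainder is asymptotically radial.* Choose $\lambda_n\to\infty$ so slowly that $\eta_n=\operatorname{diam}N(\lambda_n)/\nu_k\xrightarrow{p}0$. Define
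$$R(w)=\max_{u\in N(\lambda_n)}\left\{\frac{\ell(u)-Q_k}{\kappa_k}+\frac{(u_k-u)^\top w}{\nu_k}\right\},\qquad H_n(r)=E_gR(rg),$$
where $g\sim N(0,I_n)$ is independent of everything else. The function $R$ is convex, nonnegative and $\eta_n$-Lipschitz, with $R(0)=0$. Hence $H_n$ is convex and nondecreasing on $[0,\infty)$, with $H_n(0)=0$. Both depend only on $(\Phi,Z_k)$. For fixed $m$ and $\theta$, Gaussian concentration gives
$$R(W\theta)=H_n(\|\theta\|)+o_p(1). \tag{8}$$

Let $\hat\theta$ consist of the last $m$ coordinates of $\hat\gamma_{k+m}/\sigma_k$. By Lemma 2(i) and Condition 1,
$$\hat\theta\xrightarrow{d}N(0,I_m). \tag{9}$$
Put $\Delta=(Q_k-Q_{k+m})/\kappa_k$. From (6),
$$0\le\Delta\le\xi^\top\hat\theta-R(W\hat\theta). \tag{10}$$
Thus $\Delta=O_p(1)$, and $u_{k+m}\in N(\lambda_n)$ with probability tending to one. On this event, inserting $u_{k+m}$ in the definition of $R$ shows that $\xi^\top\theta-R(W\theta)\le\Delta$ for every $\theta$. Therefore
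$$\hat\theta\ \text{ maximizes }\ \xi^\top\theta-R(W\theta). \tag{11}$$

We next show that $H_n(r)=O_p(1)$ for each $r$. Apply Lemma 1 to the set $\{(u-u_k)/\nu_k:u\in N(\lambda_n)\}$ and the sphere $\|\theta\|=r$. The auxiliary inf–sup is at least $R(-rg)-r\eta_n\|h\|$. Hence
$$\min_{\|\theta\|=r}R(W\theta)\ge H_n(r)-o_p(1).$$
If $\|\hat\theta\|\ge r$, the left side is at most $R(W\hat\theta)\le\xi^\top\hat\theta$, by monotonicity along rays and (10). By (9), the limiting probability of $\|\hat\theta\|\ge r$ is arbitrarily close to one for large $m$. Since $H_n$ does not depend on $m$, it follows that $H_n(r)=O_p(1)$.

Convexity now has two consequences. The sequence $H_n$ is tight for locally uniform convergence, and (8) holds uniformly on bounded sets.

*Step 3: the radial function is quadratic.* Let $H$ be any subsequential limit in law of $H_n$. Put
$$\phi(t)=\inf\{r\ge0:H'(r)>t\}\in[0,\infty],$$
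where $H'$ is the right derivative. For all but countably many $t$, any maximizer of $tr-H(r)$ over $r\ge0$ equals $\phi(t)$.

Fix $m$ and pass to a further subsequence along which $(H_n,\xi,\hat\theta)$ converges in law. In the limit, $\xi$ is independent of $H$. By (8) and (11), the limit of $\hat\theta$ maximizes $\xi^\top\theta-H(\|\theta\|)$, so its norm is almost surely $\phi(\|\xi\|)$. By (9), $\phi(\|\xi\|)$ has the $\chi_m$ distribution. Thus, for $a\in\{1,2\}$ and every $m\ge1$,
$$\int_0^\infty\big\{Ee^{-a\phi(t)}-e^{-at}\big\}\,t^{m-1}e^{-t^2/2}\,dt=0 .$$

The term in braces is bounded. Its product with $e^{-t^2/2}1\{t>0\}$ therefore has an entire Fourier transform, all of whose derivatives vanish at zero. Hence that term is zero for almost every $t$. For such $t$, the variable $e^{-\phi(t)}$ has mean $e^{-t}$ and variance zero. By monotonicity, $\phi(t)=t$ for all $t>0$ almost surely, so $H(r)=r^2/2$. Consequently,
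$$R(W\theta)=\|\theta\|^2/2+o_p(1)\quad\text{uniformly on bounded sets}. \tag{12}$$

*Step 4: removing the restriction to $N(\lambda_n)$.* Let $u$ attain the maximum defining $R(W\theta)$, and put $e=\{Q_k-\ell(u)\}/\kappa_k$. Then
$$R(2W\theta)\ge2R(W\theta)+e\ge e.$$
By (12), with probability tending to one, $e<\lambda_n$ for all $\|\theta\|\le K$. The constraint defining $N(\lambda_n)$ is then inactive. By concavity, $u$ maximizes the same expression over all of $E_k^\perp$. Equations (6) and (12) now give (2). Condition 1 is unchanged by a fixed shift of $k$, so the expansion holds at every step $k+j$.

*Step 5: the converse.* Suppose the expansion holds at all fixed shifts of $k$. Apply (3) at steps $k$ and $k+1$ to the sum $2(D_{k+2}+\dots+D_{k+m+1})$. This sum converges in law to $\chi_m^2$ after division by either $\kappa_k$ or $\kappa_{k+1}$. Letting $m\to\infty$ shows that $\kappa_{k+1}/\kappa_k\xrightarrow{p}1$.

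The same argument, applied to the squared norm of the last $m$ coordinates of $\hat\gamma_{k+m+1}$, gives $\sigma_{k+1}/\sigma_k\xrightarrow{p}1$. Both conclusions hold at every fixed shift, and together they give Condition 1. ∎

#### Proof of Theorem 2

We may assume $\Lambda_n\le n$. Fix $\delta\in(0,1/100)$. Let $t=C\sqrt{\log n}$ and $L=\lceil C_\delta\log n\rceil$, with $C$ large and then $C_\delta$ large.

*Step 1: a nearly monotone quantity.* Cover $[e^{-3\Lambda_n},e^{3\Lambda_n}]$ by $O(\Lambda_n/\delta)$ intervals whose endpoints have ratio $1+\delta$. Apply Lemma 3 to every pair of these intervals and every triple $(k_0,i,j)$. Apply Lemma 2(ii) whenever $\min(M,n-k)\ge L$. There are $O(n^5)$ applications, so all their conclusions hold together with probability tending to one. We work on this event and on the event in Condition 2.

Take $i,j\in\mathcal I_n\cap[4L/\delta,\,n-L]$ with $j-i\ge L$, and choose
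$$k_0=\max\{0,\ i-\lceil(j-i)/\delta\rceil\}.$$
Then $\omega_i^2\ge L$ and $\omega_j-\omega_i\ge\sqrt{\delta L}/3\ge t/\delta$. Lemma 3, used in both orders, gives
$$(1-5\delta)\,\nu_j\sigma_i\omega_i\le\frac{Q_i-Q_j}{\omega_j-\omega_i}\le(1+5\delta)\,\nu_i\sigma_j\omega_j. \tag{13}$$

Put $V_k=\log(\sqrt k\,\sigma_k/\nu_k)$. If $k_0=0$, then $\omega_j/\omega_i=\sqrt{j/i}$. Otherwise $\omega_j/\omega_i\le\sqrt{1+\delta}$. In both cases, (13) implies
$$V_j\ge V_i-12\delta. \tag{14}$$

*Step 2: few steps are irregular.* For $k\in\mathcal I_n$, put $i=k-L$ and $l=k+1+L$. Call $k$ *regular* if $i,l\in\mathcal I_n\cap[4L/\delta,n-L]$ and $V_l-V_i\le24\delta$.

Only $O(L/\delta)$ steps violate the first requirement. Among those violating only the second, choose a maximal subset with mutual distances at least $3L+1$. Each selected step raises $V$ by more than $24\delta$ across its interval $[i,l]$. By (14), each gap between these intervals lowers $V$ by at most $12\delta$. The range of $V$ has length $O(\Lambda_n)$, so there are $O(\Lambda_n/\delta)$ selected steps. In total, $O(L\Lambda_n/\delta)$ steps are irregular.

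*Step 3: the norms change little at a regular step.* Let $k$ be regular and $j\in\{k,k+1\}$. By (14), the ratios $\sigma/\nu$ at the steps $i,j,l$ equal a common number $\mu$, up to factors $e^{O(\delta)}$. For each pair among these three steps we have $k_0>0$. Thus (13) gives
$$2(Q_i-Q_j)=e^{O(\delta)}\mu\,\nu_i\nu_j(j-i),$$
and likewise for the pairs $(j,l)$ and $(i,l)$. Substitute into $Q_i-Q_l=(Q_i-Q_j)+(Q_j-Q_l)$ and divide by $\mu\nu_i\nu_j\nu_l$. This yields
$$\frac{l-i}{\nu_j}=e^{O(\delta)}\left(\frac{j-i}{\nu_l}+\frac{l-j}{\nu_i}\right).$$
The bracket changes by a factor $1+O(1/L)$ between $j=k$ and $j=k+1$. Hence $\nu_{k+1}/\nu_k=e^{O(\delta)}$ for large $n$. The same bound follows for $\sigma_{k+1}/\sigma_k$ and for $\|v_{k+1}\|/\|v_k\|$.

*Step 4: a nonrandom exceptional set.* Let $\delta=\delta_n\to0$ sufficiently slowly. There are then events $\Omega_n$, with $P(\Omega_n)\to1$, on which Steps 1–3 hold and at most $a_n^{1/4}\Lambda_n\log n$ steps are irregular. Therefore at most $a_n^{1/2}\Lambda_n\log n$ steps satisfy
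$$P(\Omega_n\cap\{k\text{ is irregular}\})>a_n^{-1/4}.$$
Let $\mathcal B_n$ consist of all steps within distance $a_n^{1/4}$ of these. For large $n$, it has the required size and contains every step violating the first requirement of Step 2. Along any sequence in $\mathcal I_n\setminus\mathcal B_n$, we have $k\to\infty$, $n-k\to\infty$ and Condition 1. Theorem 1 completes the proof. ∎

#### Proof of Theorem 3

For the loss (1), $\ell(u)=u^\top\varepsilon$ on $\mathcal U=[\tau-1,\tau]^n$, and $\ell=-\infty$ elsewhere.

For bounded $k$, the result follows from the classical expansion [11, 12, 17]
$$\Phi(Z_{k+m}\gamma/\sqrt n)-\Phi(0)=-\gamma^\top Z_{k+m}^\top\psi_\tau(\varepsilon)/\sqrt n+f(0)\|\gamma\|^2/2+o_p(1),$$
which holds uniformly on bounded sets. By passing to subsequences, we may therefore assume $k\to\infty$. We shall find deterministic equivalents of $\sigma_k$ and $\nu_k$ that are asymptotically unchanged by fixed shifts of $k$. Theorem 1 then applies. Below, $\sim$ means that the ratio tends to one in probability.

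*A criterion for $\alpha<1$.* Let
$$\mathcal F_r(u)=u^\top(\varepsilon+rg)-r\sqrt k\|u\|,\qquad B(r)=\max_{u\in\mathcal U}\mathcal F_r(u).$$
The function $B$ is convex. Let $\bar r>0$ be nonrandom. Suppose that for every $\delta\in(0,1)$ there is $c>0$ such that, with probability tending to one,
$$B((1\pm\delta)\bar r)\ge B(\bar r)+c\,\bar r\sqrt{nk}. \tag{15}$$
We claim that $\|\hat\gamma_k\|\sim\bar r$, so that $\sigma_k\sim\bar r/\sqrt k$ by Lemma 2.

Put $\bar B=E\{B(\bar r)\mid\varepsilon\}$. Gaussian concentration gives $B(\bar r)=\bar B+O_p(\bar r\sqrt n)$. Replacing $\sqrt k$ by $\|h\|$ costs an error of the same order, which is $o_p(\bar r\sqrt{nk})$. By (15), convexity of $B$ and Lemma 1, the loss $\Phi(Z_k\gamma)$ exceeds $\bar B+c\bar r\sqrt{nk}/2$ whenever $\|\gamma\|\le(1-\delta)\bar r$ or $\|\gamma\|=(1+\delta)\bar r$, with probability tending to one.

On the other hand, the minimax theorem and Lemma 1 give
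$$\min_{\|\gamma\|\le\bar r}\Phi(Z_k\gamma)=\max_{u\in\mathcal U}\min_{\|\gamma\|=\bar r}u^\top(\varepsilon-Z_k\gamma)\le\bar B+o_p(\bar r\sqrt{nk}).$$
Convexity of $\Phi$ proves the claim.

*Case $\alpha=0$.* Let $r=x\sqrt{k/n}$ with $x>0$ fixed. Put $w=\varepsilon+rg$, $\psi=\psi_\tau(w)$ and $b=r\sqrt k/\|\psi\|=O(k/n)$. Take $u=\psi$ for a lower bound on $B(r)$, and use $\|u\|\ge\psi^\top u/\|\psi\|$ for an upper bound. This gives
$$0\le B(r)-\Big\{\sum_i\rho_\tau(w_i)-r\sqrt k\|\psi\|\Big\}\le b\,\#\{i:|w_i|\le b\}=o_p(k).$$

Moreover, $\|\psi\|^2\sim n\tau(1-\tau)$. The sum $\sum_i\{\rho_\tau(w_i)-\rho_\tau(\varepsilon_i)\}$ has mean $kf(0)x^2/2+o(k)$ and variance $O(k)$. Hence
$$\frac{B(r)-\Phi(0)}{k}\xrightarrow{p}\frac{f(0)x^2}{2}-x\sqrt{\tau(1-\tau)} .$$
Thus (15) holds at the minimizer of this quadratic, and $\sigma_k\sim\sqrt{\tau(1-\tau)/n}\,/f(0)$.

In particular, $\|v_k\|^2=o_p(n)$. All but $o_p(n)$ residuals therefore have the sign of the corresponding error. It follows that $\nu_k^2\sim n\tau(1-\tau)$ and $\kappa_k\sim\bar\kappa$.

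*Case $0<\alpha<1$.* We first solve (5). Its first equation defines a continuous function $b(r)$ for $r>0$. We have $b(r)\ge\alpha/\sup f$ and $EU_1^2\ge(1-\alpha)\tau_*^2$. Hence $b^2EU_1^2/r^2\to\infty$ as $r\to0$.

As $r\to\infty$, this ratio tends to $E\tilde g^2$, where $\tilde g$ is $g_1$ clipped to an interval around zero of probability $\alpha$. Gaussian integration by parts gives $E\tilde g^2<Eg_1\tilde g=\alpha$. A solution $(\bar r,b)$ therefore exists.

Let $U$ be $(\varepsilon+\bar rg)/b$ clipped coordinatewise to $\mathcal U$. The law of large numbers and integration by parts give
$$\|U\|\sim\bar\nu:=\sqrt k\,\bar r/b,\qquad g^\top U\sim k\bar r/b .$$
Thus $\mathcal F_r(U)=U^\top\varepsilon+o_p(n)$, uniformly for $r\le2\bar r$. With $e=\varepsilon+\bar rg-bU$, we also have, uniformly in $u\in\mathcal U$,
$$\mathcal F_{\bar r}(U)-\mathcal F_{\bar r}(u)=\sum_i|e_i|\,|u_i-U_i|+b\big(\|U\|\|u\|-U^\top u\big)+o_p(n). \tag{16}$$
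Both explicit terms are nonnegative, so $B(\bar r)=U^\top\varepsilon+o_p(n)$.

For $r=(1\pm\delta)\bar r$, the derivative of $\mathcal F_r$ at $U$ along an unclipped coordinate is $\mp\delta\varepsilon_i+o_p(1)$. A positive fraction of the coordinates are unclipped by a fixed margin and have $|\varepsilon_i|$ bounded below. Move these coordinates by a small amount $x$ in the ascent direction. The gain is at least $(c\delta x-Cx^2)n$. This proves (15), so $\sigma_k\sim\bar r/\sqrt k$. It also proves that the solution of (5) is unique.

It remains to find $\nu_k$. If the second term in (16) is $o(n)$, then $u$ is within $o(\sqrt n)$ of a multiple of $U$. A positive fraction of the coordinates have $|e_i|\ge c$ and $|U_i|\ge\tau_*$. If the first term is also $o(n)$, that multiple must therefore tend to one. Consequently, with probability tending to one, $\mathcal F_{\bar r}\le B(\bar r)-cn$ on
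$$\mathcal D=\{u\in\mathcal U:\ |\|u\|-\bar\nu|\ge\delta\sqrt n\}.$$

By the second inequality of Lemma 1, every $u\in\mathcal D$ orthogonal to $E_k$ has $\ell(u)\le\bar B-cn/2$, with probability tending to one. However, $B(r)\ge\mathcal F_r(U)=\bar B+o_p(n)$ for all $r\le2\bar r$. The first inequality of Lemma 1 then gives $Q_k\ge\bar B-o_p(n)$. Hence $u_k\notin\mathcal D$ with probability tending to one. Thus $\nu_k\sim\bar\nu$ and $\kappa_k\sim\bar r^2/b$.

*Case $\alpha=1$.* Represent $E_k^\perp$ as the range of an $n\times d$ standard Gaussian matrix $G$. Put $\lambda=\sqrt{2\log(n/d)}\to\infty$.

We first bound $\nu_k$ and $Q_k$ from above. Apply Lemma 1 with $\Theta$ the unit sphere and $\mathcal D$ the set of averages of $d$ distinct coordinate vectors. The auxiliary value is the mean of the $d$ largest entries of $g$, minus $\|h\|/\sqrt d$. This equals $\lambda(1+o_p(1))$. Therefore
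$$\max_i(G\theta)_i\ge(1-o_p(1))\lambda\|\theta\|\quad\text{for all }\theta .$$
Use this for both $\theta$ and $-\theta$, together with $\|G\|_{\rm op}\sim\sqrt n$. Since $u_k\in\mathcal U\cap\operatorname{range}(G)$, we obtain
$$\nu_k\le(1+o_p(1))\frac{\tau_*\sqrt n}{\lambda},\qquad Q_k=u_k^\top\varepsilon\le(1+o_p(1))\,\nu_k\|\varepsilon\|\sqrt{d/n}. \tag{17}$$
The second bound uses the length of the projection of $\varepsilon$ on $E_k^\perp$.

For the lower bounds, note that $v_k$ agrees with $\varepsilon$ outside at most $d=o(n)$ coordinates. Since $E\varepsilon_1^2<\infty$,
$$\|v_k\|\ge(1-o_p(1))\|\varepsilon\|. \tag{18}$$
Write $g=g'+g''$, where $g'$ is $g$ clipped to $[-\lambda,\lambda]^n$. Then $E\|g''\|^2\le Cne^{-\lambda^2/2}/\lambda^3=o(d)$. Fix $\delta\in(0,1)$ and consider the vectors $v$ with
$$\|v\|\ge\|\varepsilon\|/2,\qquad \lambda\|\varepsilon-v\|_1\le(1-\delta)\sqrt d\,\|v\| .$$
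Uniformly over them,
$$\frac{|g^\top v|}{\|v\|}\le\frac{2|g^\top\varepsilon|}{\|\varepsilon\|}+(1-\delta)\sqrt d+3\|g''\|=(1-\delta+o_p(1))\sqrt d .$$
A standard Gaussian vector in $\mathbb R^d$ has norm $(1+o_p(1))\sqrt d$. Lemma 1 therefore shows that none of these vectors lies in $\ker G^\top=E_k$, with probability tending to one. By (18),
$$Q_k\ge\tau_*\|\varepsilon-v_k\|_1\ge(1-o_p(1))\,\tau_*\sqrt d\,\|v_k\|/\lambda. \tag{19}$$

Combining (17)–(19) forces asymptotic equality in each of them. Thus $\|v_k\|\sim\|\varepsilon\|\sim(nE\varepsilon_1^2)^{1/2}$ and $\nu_k\sim\tau_*\sqrt n/\lambda$. Substituting into the definition of $\kappa_k$ gives $\kappa_k\sim\bar\kappa$. ∎

#### Proof of Theorem 4

By rotation invariance, the spaces $E_{n-j}^\perp$, $j\le d$, can be represented jointly as the ranges of $G_j$. Here $G_j$ consists of the first $j$ columns of an $n\times d$ standard Gaussian matrix $G$, independent of $\varepsilon$. By (6),
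$$Q_{n-j}=\max\{\theta^\top G_j^\top\varepsilon:\ G_j\theta\in[\tau-1,\tau]^n\}.$$

For fixed $\theta$, we have $\max_i(G\theta)_i/\sqrt{2\log n}\xrightarrow{p}\|\theta\|$. These functions of $\theta$ are convex and $d$ is fixed, so the convergence is uniform on the unit sphere. The feasible set above therefore lies between two centered balls, both of radius $(1+o_p(1))\tau_*/\sqrt{2\log n}$. Hence
$$Q_{n-j}=(1+o_p(1))\frac{\tau_*\|G_j^\top\varepsilon\|}{\sqrt{2\log n}},\qquad j\le d.$$
The vector $G^\top\varepsilon/\|\varepsilon\|$ is exactly $N(0,I_d)$, which proves the theorem. ∎

## References

[1] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.

[2] P. C. Bellec, Y. Shen, and C.-H. Zhang. Asymptotic normality of robust M-estimators with convex penalty. *Electronic Journal of Statistics*, 16, 2022.

[3] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

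[4] L. Davies and L. Dümbgen. Covariate selection based on a model-free approach to linear regression with exact probabilities. arXiv:2202.01553, 2022.

[5] D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166:935–969, 2016.

[6] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562, 2013.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106. Springer, 1988.

[8] Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *The Annals of Statistics*, 51, 2023.

[9] X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73:120–135, 2000.

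[10] T. Jacobson, D. Ham, and B. Sherwood. Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347, 2026.

[11] R. Koenker and G. Bassett. Tests of linear hypotheses and $l_1$ estimation. *Econometrica*, 50:1577–1584, 1982.

[12] R. Koenker and J. A. F. Machado. Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association*, 94:1296–1310, 1999.

[13] V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5:288–295, 1971.

[14] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *The Annals of Statistics*, 49:2313–2335, 2021.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] S. A. Murphy and A. W. van der Vaart. On profile likelihood. *Journal of the American Statistical Association*, 95:449–465, 2000.

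[17] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

[18] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116:14516–14525, 2019.

[19] P. Sur, Y. Chen, and E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175:487–558, 2019.

[20] C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 64:5592–5628, 2018.

[21] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*, 1683–1709, 2015.

[22] H. Zhang, Y. Tang, X. Jiang, J. Jiang, and Z. Liu. A fast distributed screening for high-dimensional quantile regression. Manuscript, April 2023.
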